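# How Bad Can It Get Without Supervision? The Worst Stationary Points of Sum-Rate Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised training of a power control network is only guaranteed to reach a stationary point of the sum rate. The labels used in supervised training are usually just stationary points as well. Song, Sun, Pu, Liu and Hong showed that the solution sets of supervised, semi-supervised and unsupervised learning are nested. We ask how bad the members of these sets can be.

We answer this up to constant factors for Rayleigh fading with $K$ users. The optimal sum rate has order $\log K$. With high probability, the worst stationary point has sum rate of order $\sqrt{\log K/\log\log K}$, and a local maximum attains this order. This holds at every fixed interference level, however weak. On-off stationary points always achieve order at least $\log K/\log\log K$, which is tight under strong interference. For interpolating networks, the worst regular stationary point of unsupervised training therefore attains a fraction of order $1/\sqrt{\log K\log\log K}$ of the optimum. Labeling a vanishing fraction of the samples still leaves local minima that attain a vanishing fraction.

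## I. Introduction

**Motivation.** A power control network can be trained by supervised learning (SL), which fits the output of an optimization algorithm [2], or by unsupervised learning (UL), which maximizes the sum rate directly [3]. Song et al. [1] compared the two and proposed a semi-supervised (SSL) combination. They proved inclusions $\mathcal S\subseteq\mathcal L\subseteq\mathcal U$ between the solution sets of SL, SSL and UL. They also constructed a suboptimal local minimum of UL for two users, and remarked that such minima have positive probability under strong interference.

These results do not measure how much rate is at stake. Sum-rate maximization is NP-hard [4], and the standard guarantee for solvers such as WMMSE [5] is stationarity. For Rayleigh fading, Ebrahimi, Maddah-Ali and Khandani [6] showed that the best on-off allocation has sum rate of order $\log K$. We know of no corresponding result for the worst stationary point.

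**Problem Statement and Contributions.** What sum rate does stationarity guarantee on a typical channel? Do bad local solutions require strong interference? Can a few labels remove them? Our answers are as follows.

❶ Every stationary point has sum rate at least $c\sqrt{\log K/\log\log K}$. At every interference level, some local maximum matches this bound up to a constant.

❷ On-off traps, the kind found in [1], lose at most a factor of order $\log\log K$. This loss occurs under strong interference.

❸ For interpolating networks, we determine the worst training performance over $\mathcal S$, $\mathcal L$ and the regular points of $\mathcal U$.

**Notations.** Logarithms are natural and $\log_+x:=\log\max(x,1)$. We write $\ell:=\log K$ and $\ell_\pm:=\ell\pm\sqrt\ell$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1_A$ is an indicator vector, and $\mathrm{Id}$ is the identity matrix. Positive constants $c,C$ depend only on the parameters $\rho,\nu$ below and may change between occurrences. Throughout, $K$ is sufficiently large, and "with high probability" (w.h.p.) means with probability $1-O(e^{-\sqrt\ell/2})$.

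## II. Preliminaries

We use the channel model of the experiments in [1], where $\rho=1$ is called weak interference and $\rho=100$ strong.

**Setting 1 (Rayleigh Setting).** There are $K$ equally weighted users with independent channels $h_{ii}\sim\mathcal{CN}(0,1)$ and $h_{ij}\sim\mathcal{CN}(0,\rho)$ for $i\ne j$. The level $\rho$, the noise power $\sigma^2$ and the budget $P_{\max}$ are fixed positive numbers.

Put $d_i:=|h_{ii}|^2/\rho$ and $\nu:=\sigma^2/(\rho P_{\max})$. Let $G$ have zero diagonal and off-diagonal entries $g_{ij}:=|h_{ij}|^2/\rho$. Then $\Pr(g_{ij}>x)=e^{-x}$ and $\Pr(d_i>x)=e^{-\rho x}$. The sum rate of $p\in[0,1]^K$ is
$$R(p)=\sum_i\log\Big(1+\frac{d_ip_i}{I_i}\Big),\qquad I_i:=\nu+(Gp)_i .$$

• **Stationary Points:** As in [1], $p$ is *stationary* if it satisfies the KKT conditions in the power variables. That is, $\partial_jR\le0$ when $p_j<1$, and $\partial_jR\ge0$ when $p_j>0$. Define
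$$\theta_i:=\frac{d_ip_i}{I_i+d_ip_i},\qquad \pi_i:=\frac{\theta_i}{I_i}\le\frac1\nu,\qquad b:=G^T\pi .$$
The $\pi_i$ are the usual interference prices [10]. Differentiation gives
$$\partial_jR=(1-\theta_j)\frac{d_j}{I_j}-b_j,\qquad p_j\,\partial_jR=\theta_j-p_jb_j. \tag{1}$$
With $S:=\sum_i\theta_i$ and $\Pi:=\sum_i\pi_i$, we have
$$\nu\Pi+\pi^TGp=S\le R(p). \tag{2}$$

• **Training Problems:** There are $N$ independent snapshots, with sum-rate functions $R^{(n)}$. A network with parameters $\Theta$ outputs $p^{(n)}(\Theta)$, constrained to lie in $[0,1]^K$. UL minimizes $-\sum_nR^{(n)}(p^{(n)}(\Theta))$. SL minimizes the squared distance to given labels. SSL adds to the UL loss $\lambda$ times the squared label error on $M$ of the snapshots.

• **Solution Sets:** $\mathcal S$ consists of the parameters with zero SL loss, and $\mathcal U$ of the KKT points of UL. The set $\mathcal L$ consists of the KKT points of SSL that fit all $M$ labels exactly.

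## III. The Solution Quality of Stationary Points

We first record the benchmark. Its order is known for on-off allocations [6]. Appendix A covers continuous powers.

**Claim 1.** *Under Setting 1, w.h.p. $c\log K\le\max_pR(p)\le C\log K$.*

The next claim is our main result.

**Claim 2.** *Under Setting 1, for every $\rho>0$, the following hold w.h.p.*

1. *Every stationary point satisfies $R(p)\ge c\sqrt{\log K/\log\log K}$.*
2. *Some local maximum of $R$ on $[0,1]^K$ satisfies $R(p)\le C\sqrt{\log K/\log\log K}$.*

*Proof Outline.* The two parts are proved in Appendices B and C. The following rough count explains the exponent.

**Step 1.** Take $m$ low-power users and $m$ full-power "jammers" whose gains into the low-power receivers are $O(1/m)$. This pattern has probability about $m^{-m^2}$, and there are about $K^{2m}$ places for it. It therefore occurs as long as $\frac m2\log m$ is below $\ell$. A small third group of "hubs" stops the low-power users from raising their powers.

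**Step 2.** Suppose the low-power users have total rate $S$. A silent user hears the jammers, so switching it on pays only if its $m$ gains into the low-power receivers are $O(1/S)$. This has probability about $S^{-m}$. No such user exists once $m\log S$ exceeds $\ell$. The two thresholds meet at $S\asymp\sqrt m$ and $m\asymp\ell/\log\ell$.

**Step 3.** For part 1, we prove both thresholds uniformly over all power and price vectors. A rescaling reduces an arbitrary stationary point to the same comparison. ∎

The worst points necessarily use fractional powers, as the next claim shows.

**Claim 3.** *Under Setting 1, w.h.p. every stationary point in $\{0,1\}^K$ satisfies $R(p)\ge c\log K/\log\log K$. If $\rho\ge10$, then w.h.p. some point of $\{0,1\}^K$ is a local maximum of $R$ on $[0,1]^K$ with $R(p)\le C\log K/\log\log K$.*

**Remark 1.** In familiar random problems, local optimality costs a constant factor. Maximal cliques of a dense random graph have at least about half the maximum size [8]. Typical locally optimal Gaussian submatrices of fixed size have about $1/\sqrt2$ of the best average [9]. By Claims 1 and 2, the worst loss here is a factor of order $\sqrt{\log K\log\log K}$.

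**Remark 2.** Ebrahimi and Khandani [7] used cliques of weakly interfering links to build allocations, including noise-limited ones with throughput of order $\log K/\log\log K$. Our on-off example is a clique of this type. The new point in that example is that it can be made a local maximum. Both of our constructions use the second moment method for cliques [8].

## IV. The Worst-Case Performance of SL, UL and SSL

### A. Assumptions

Call $\Theta$ *regular* if the Jacobian of $\Theta\mapsto(p^{(n)}(\Theta))_{n\le N}$ has rank $NK$ at $\Theta$.

**Assumption 1.** This map is continuously differentiable, and every point of $[0,1]^{N\times K}$ is its value at some regular $\Theta$.

For the linear network of [1] with $N\le K^2$, the inputs are almost surely linearly independent. Assumption 1 then holds and every $\Theta$ is regular.

The assumption also holds for the pyramidal networks of [1, Sec. IV], which originate in [11], when the first-layer features have rank $N$. To see this, fix the weights from layer 3 on at full column rank and vary the second layer. The output is then a composition of surjective linear maps and coordinatewise diffeomorphisms, and its range contains the cube.

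### B. Main Results

Define the normalized sum rate and its critical scale by
$$\eta(\Theta):=\frac1N\sum_{n=1}^N\frac{R^{(n)}(p^{(n)}(\Theta))}{\max_pR^{(n)}(p)},\qquad \varepsilon_K:=\frac1{\sqrt{\log K\log\log K}} .$$

**Claim 4.** *Suppose Setting 1 and Assumption 1 hold, with arbitrary $N=N(K)$. With probability tending to one:*

- *(UL) Every regular $\Theta\in\mathcal U$ has $\eta\ge c\varepsilon_K$. Some regular local minimum in $\mathcal U$ has $\eta\le C\varepsilon_K$.*
- *(SL) With stationary labels, every $\Theta\in\mathcal S$ has $\eta\ge c\varepsilon_K$. Some choice of locally optimal labels gives $\eta\le C\varepsilon_K$.*
- *(SSL) With $M$ globally optimal labels and any $\lambda>0$, every $\Theta\in\mathcal L$ has $\eta\ge M/N$. Some local minimum in $\mathcal L$ has $\eta\le M/N+C\varepsilon_K$.*

*Proof.* By Markov's inequality, with probability tending to one, Claims 1 and 2 hold on all but a fraction $\varepsilon_K$ of the snapshots.

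The KKT equation of UL says that the transposed Jacobian annihilates the vector of per-snapshot KKT residuals. At a regular point this vector must vanish, so every output is stationary. This gives the UL lower bound. The other two lower bounds follow from the labels.

For the upper bounds, choose the local maximum of Claim 2 on each non-exceptional snapshot and a global maximum on the others. For SSL, use the given label on each labeled snapshot. Realize these outputs by a regular $\Theta$. Each output locally minimizes its own loss term, so $\Theta$ is a local minimum by continuity. It satisfies the KKT conditions with the per-snapshot multipliers. For SL, use the UL outputs as labels. ∎

### C. Discussion of Claim 4

**Comparison of the Three Approaches:** With optimal labels, $\eta=1$ on $\mathcal S$, so the inclusion $\mathcal S\subseteq\mathcal U$ hides an unbounded gap. With labels known only to be stationary, SL has the same worst-case order as UL. The inclusion $\mathcal L\subseteq\mathcal U$ improves the worst case essentially only through the labeled snapshots themselves.

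**Scope:** The claims are asymptotic and make no numerical prediction for the sizes $K\le20$ simulated in [1]. Claim 4 concerns the training set. We do not claim that gradient descent from a random start finds the bad points.

## V. Conclusion

Under Rayleigh fading, stationarity guarantees a sum rate of order exactly $\sqrt{\log K/\log\log K}$, against an optimum of order $\log K$. Neither local optimality nor weak interference improves this order. The leading constant, and the rate reached by specific training dynamics, remain open.

## Appendix A. Two Uniform Estimates and Proof of Claim 1

For a nonnegative vector $u$, define
$$\langle u\rangle:=\sum_i\min(u_i,1),\qquad H(u):=\sum_i\log_+u_i .$$
Let $\hat G:=G+\mathrm{Id}$. The first lemma limits how small a block of gains can be.

**Lemma 1.** *W.h.p., all $u,v\in[0,K^3]^K$ with $r:=\lfloor\langle u\rangle\rfloor\ge1$ and $s:=\lfloor\langle v\rangle\rfloor\ge1$ satisfy*
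$$\log\frac{u^T\hat Gv}{rs}\ge\frac{H(u)-\ell_+}{r}+\frac{H(v)-\ell_+}{s}-3 .$$
*If $v_i\ge1$ whenever $u_i>0$, the second $\ell_+$ can be deleted.*

*Proof.* The form is linear in $u$ with nonnegative coefficients. Suppose the coordinates of $u$ lying in $(0,1)$ sum to $x$. Set the $\lfloor x\rfloor$ of them with the smallest coefficients to $1$, and the rest to $0$. This does not increase the form, preserves $H(u)$, and leaves exactly $r$ nonzero coordinates. Do the same for $v$. Then round all nonzero entries down to powers of $2$. The form again does not increase, and $H(u)/r$ and $H(v)/s$ each fall by at most $\log2$.

Fix such a rounded pair, with supports $A,B$, and let $t:=|A\cup B|$. For $i\in A$, $j\in B$ and $\mu>0$,
$$\mathbb E\,e^{-\mu u_i\hat g_{ij}v_j}\le\frac1{\mu u_iv_j}.$$
This includes $i=j$, because $e^{-x}\le1/x$. Hence
$$\Pr(u^T\hat Gv\le rs/\mu)\le(e/\mu)^{rs}e^{-sH(u)-rH(v)} .$$
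Choose $\mu$ to make the right side $e^{-t\ell_+}$. There are at most $(CK\ell^2)^t$ rounded pairs for each $t$. So, except with probability $O(\ell^2e^{-\sqrt\ell})$, all of them satisfy
$$\log\frac{u^T\hat Gv}{rs}\ge\frac{H(u)}r+\frac{H(v)}s-\frac{t\ell_+}{rs}-1 .$$
Finally, $1+2\log2<3$ and $t\le r+s$. In the special case $A\subseteq B$, so $t=s$. ∎

With $c_0:=e^{-7}$, Lemma 1 implies
$$v\in[0,1]^K,\ \langle v\rangle\ge\ell\quad\Longrightarrow\quad\#\{i:(Gv)_i<c_0\langle v\rangle\}<\ell. \tag{3}$$
Otherwise, taking $u$ to be the indicator of this set would give $-7+o(1)\ge-5-o(1)$.

The second lemma supplies users worth switching on.

**Lemma 2.** *W.h.p., whenever $u,v\ge0$ and $x\ge0$ satisfy $H(u)+H(v)+\rho x\le\ell_-$, at least $e^{\sqrt\ell/2}$ users $j$ satisfy*
$$d_j\ge x,\qquad (Gv)_j\le12\langle v\rangle,\qquad (G^Tu)_j\le12\langle u\rangle .$$

*Proof.* Form $\hat u,\hat v$ by zeroing the entries below $2$ and rounding the others down to powers of $2$. The union $T$ of their supports has at most $2\ell$ elements, and their entries are at most $K$. So there are $e^{O(\ell^2)}$ possible triples $(\hat u,\hat v,\lceil x\rceil)$.

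Fix one. Let $J$ be the set of $j\notin T$ with $d_j\ge\lceil x\rceil$ and
$$g_{ji}\le2/\hat v_i\ \ (i\in\operatorname{supp}\hat v),\qquad g_{ij}\le2/\hat u_i\ \ (i\in\operatorname{supp}\hat u).$$
These events are independent over $j$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, each has probability at least $e^{-\rho-\ell_-}$. Thus $|J|\ge ce^{\sqrt\ell}$, except with probability $\exp(-ce^{\sqrt\ell})$.

For $j\notin T$, the gains $g_{ji}$ with $i\notin\operatorname{supp}\hat v$ play no part in the definition of $J$. Neither do the gains $g_{ij}$ with $i\notin\operatorname{supp}\hat u$. Conditionally on $J$, Chernoff's bound shows that all their averages over $j\in J$ are at most $2$, except with probability $2Ke^{-c|J|}$. These failure probabilities survive the union bound over triples.

For every $i$, the average of $g_{ji}v_i$ over $J$ is now at most $4\min(v_i,1)$. So $(Gv)_j$ has average at most $4\langle v\rangle$, and likewise for $u$. By Markov's inequality, at least a third of $J$ satisfies both required bounds. ∎

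In the rest of this appendix and in Appendix B, we assume the conclusions of both lemmas. We also assume $\max g_{ij}\le3\ell$ and $0<d_i\le2\ell/\rho$ for all $i$, which fails with probability at most $2/K$.

**Proof of Claim 1.** Let $k=\lceil\ell\rceil$. Following the threshold scheme of [6], switch on the $k$ users with the largest $d_i$. W.h.p. each has $d_i\ge\ell/(2\rho)$. Their cross gains are independent of this choice, so w.h.p. each has $I_i\le\nu+2k$. This gives $R\ge c\ell$.

For the upper bound, fix $p$ and put $\gamma_i=d_ip_i/I_i$. Then $R\le H(\gamma)+\langle\gamma\rangle$.

Let $A=\{i:\gamma_i>1\}$ and suppose $r=|A|\ge1$. On $A$ we have $p_i\ge1/K$ and $\nu\le I_i\le K^2$. Take $u_i=K^2/I_i$ and $v_i=Kp_i$ on $A$, and zero elsewhere. Then $u^T\hat Gv\le CK^3r$, and Lemma 1 gives
$$\sum_{i\in A}\log(p_i/I_i)\le2\ell_++r\log(C/r).$$
Hence $H(\gamma)\le2\ell_++r\log(C\ell/r)=O(\ell)$.

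Let $\tau$ be the $k$th largest power. If $\tau=0$, then $\langle\gamma\rangle\le k$. Otherwise apply (3) to $v=\min(p/\tau,1)$. All but $2k$ users have both $p_i\le\tau$ and $I_i\ge\tau c_0\langle v\rangle$. These users satisfy $\gamma_i\le d_iv_i/(c_0\langle v\rangle)$. Summing gives $\langle\gamma\rangle=O(\ell)$. ∎

## Appendix B. Proof of the Lower Bounds in Claims 2 and 3

Let $p$ be stationary and $P:=\sum_jp_j$. Then $P>0$, because $\partial_jR(0)>0$. By (2) it suffices to bound $S$ from below, so we may assume $S\le\ell/\log\ell$.

**Step 1: The total power satisfies $P\le\ell^{10}$.** Suppose not. Let $A=\{i:I_i<c_0P\}$ and let $B$ be its complement. By (3), $|A|<\ell$. Sum the second identity of (1) over $B$, write $\theta_i=\pi_iI_i$, and cancel the terms indexed by $B\times B$:
$$\sum_{j\in B}p_j\partial_jR+\sum_{i\in A,\,j\in B}\pi_ig_{ij}p_j=\sum_{i\in B}\pi_i\Big(\nu+\sum_{j\in A}g_{ij}p_j\Big)\le\frac{S(\nu+3\ell^2)}{c_0P}\le\frac{\ell^3}P. \tag{4}$$
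By stationarity, every term on the left is nonnegative.

Let $w=\nu\pi\mathbf 1_A\in[0,1]^K$, where the product is entrywise. We claim that $H(P^{3/2}w)\le\ell_+$. If not, apply Lemma 1 to $P^{3/2}w$ and $p\mathbf 1_B$. Their supports are disjoint, so (4) bounds the form by $\nu\ell^3\sqrt P$. Since $r\ge1$ and $s\ge P/2$, we obtain $\log(2\nu\ell^3/\sqrt P)\ge-4$, which is false.

Since $w_i\le1$, it follows that $H(Pw)\le\frac23\ell_+$. Each $i$ with $Pw_i\ge1/\ell$ contributes at least $4\log\ell$ to $H(P^{3/2}w)$. Therefore $\langle Pw\rangle\le1+\ell_+/(4\log\ell)$.

Now put $u=\nu P\pi$. It agrees with $Pw$ on $A$, and its coordinates in $B$ sum to at most $\nu S/c_0=o(\ell)$. Thus
$$H(u)\le(2/3+o(1))\ell,\qquad\langle u\rangle=o(\ell).$$
Lemma 2, with $v=p$ and $x=\ell/(4\rho)$, gives $e^{\sqrt\ell/2}$ users with
$$d_j\ge\ell/(4\rho),\qquad I_j\le\nu+12P,\qquad b_j=o(\ell)/P .$$
Discard those in $A$, and those with $\theta_j>1/2$, of which there are at most $2S$. By (1), each remaining user has $\partial_jR\ge1/P$, and hence $p_j=1$. But (4) allows at most $\ell^3$ such users, a contradiction.

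**Step 2: Rescaling.** We choose $\beta\ge1$ and $0<a\le P$ so that $u:=a\pi$ and $v:=\beta p$ satisfy
$$n:=\langle u\rangle\le n':=\langle v\rangle=a\beta,\qquad\text{and either }\beta=1\text{ or }n=n'. \tag{5}$$
Set $a=\langle\beta p\rangle/\beta$. If $\langle P\pi\rangle\le P$, take $\beta=1$. Otherwise the continuous function $\beta\mapsto\langle a\pi\rangle-\langle\beta p\rangle$ is positive at $1$ and negative for large $\beta$, and we take a zero of it.

By (2),
$$n\le a\Pi\le aS/\nu,\qquad u^T\hat Gv\le n'(S+\Pi)\le Cn'S. \tag{6}$$
If $\beta>1$, then $\beta=n/a\le S/\nu$. So all entries of $u$ and $v$ are at most $\ell^{11}$. By (5), each of the two vectors has at most $n$ entries exceeding $1$.

**Step 3: Using stationarity.** Let $H:=H(u)+H(v)$ and $x:=300(n+S)$. If $H+\rho x\le\ell_-$, then Lemma 2 and (6) give $e^{\sqrt\ell/2}$ users with
$$2I_jb_j\le2(\nu+12a)\frac{12n}a\le24S+288n<d_j .$$
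At most $\ell^{10}$ users have $p_j=1$, and at most $2S$ have $\theta_j>1/2$. Any of the remaining users violates stationarity by (1). Hence $H>\ell_--300\rho(n+S)$.

Step 2 gives $H\le22n\log\ell$. As $S=o(\ell)$, we conclude that
$$n\ge c\ell/\log\ell. \tag{7}$$
If $S\ge n$, both lower bounds follow. Otherwise $S<n$ and $\sqrt\ell=o(n)$, so
$$H\ge\ell_+-Cn. \tag{8}$$

**Step 4: Comparing the two estimates.** Apply Lemma 1 with $r=\lfloor n\rfloor$ and $s=\lfloor n'\rfloor$. By (5), either $H(v)=0$ or $r=s$, so $H(v)/s=H(v)/r$. Using (6) and (8), we get
$$\log(S/n)\ge-C-\ell_+/s. \tag{9}$$

If $p\in\{0,1\}^K$, then $\pi$ is supported on the $P$ active users. Hence $\beta=1$, and the special case of Lemma 1 removes the last term of (9). So $S\ge cn$, and (7) proves the lower bound in Claim 3.

For general $p$, suppose $u$ has $k$ entries exceeding $1$. Since $k\le n\le a\Pi$, Jensen's inequality gives
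$$H(u)\le k\log(ea\Pi/k)\le n\log(ea\Pi/n),$$
where the middle term is read as $0$ if $k=0$. Also $H(v)\le n\log\beta$. With $t:=n/n'\in(0,1]$, these add up to $H\le n\log(e\Pi/t)$. Then (8) yields $\ell_+\le n\log(CS/t)$. By (7), $\ell_+\le sn'$, and therefore
$$\frac{\ell_+}s\le\frac{\ell_+}{n'}+1\le t\log\frac{CS}t+1\le\log_+S+C .$$
Substituting into (9) gives $\log S+\log_+S\ge\log n-C$. Since $n\to\infty$, this forces $S\ge c\sqrt n$. With (7), part 1 of Claim 2 follows. ∎

## Appendix C. Construction of the Bad Local Maxima

### A. Finding a prescribed subnetwork

A *template* on $q$ positions consists of:

- intervals $B_{ij}$ for $i\ne j$;
- a measurable set $\mathcal G$ of cross-gain matrices inside the box $\prod B_{ij}$, with conditional probability at least $1/2$ given the box;
- intervals $W_i$, depending measurably on the matrix in $\mathcal G$, each of probability exactly $\omega$ under the law of $d_i$.

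A $q$-tuple of users *matches* if its cross-gain matrix lies in $\mathcal G$ and each direct gain lies in its $W_i$. We identify positions with the users that occupy them. For a set $T$ of positions, let
$$\varphi(T):=\omega^{|T|}\prod_{i,j\in T,\ i\ne j}\Pr(g_{ij}\in B_{ij}).$$

**Lemma 3.** *Let $q\le\ell$, let $X,Y$ be sets of $m\ge2$ positions each, and let $\kappa>0$. Suppose that*

*(a) $\varphi(T)\ge e^{-|T|\ell_-}$ for every $T$;*

*(b) $(m-1)\log\big(\rho\kappa(m-1)/e\big)\ge\ell_+$.*

*Then w.h.p. there is a matching tuple for which every user $j$ outside it satisfies*
$$d_j<\kappa\Big(\sum_{i\in Y}g_{ji}\Big)\Big(\sum_{i\in X}g_{ij}\Big). \tag{10}$$

*Proof.* Assign to the positions disjoint pools of $K_0=\lfloor K/q\rfloor$ users. Let $F$ count the matching tuples with one user from each pool. A tuple matches with probability $\alpha\ge\varphi_0/2$, where $\varphi_0$ is the value of $\varphi$ on all $q$ positions.

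Suppose two tuples agree exactly on $T$. Expose the gains of the first, then the remaining cross gains of the second, and then its remaining direct gains. Both match with probability at most $\alpha\varphi_0/\varphi(T)\le2\alpha^2/\varphi(T)$. Disjoint tuples are independent, so (a) gives
$$\frac{\operatorname{Var}F}{(\mathbb EF)^2}\le2\big[(1+e^{\ell_-}/K_0)^q-1\big]=O(\ell^2e^{-\sqrt\ell}).$$
Thus $F>\mathbb EF/2$ w.h.p.

For a fixed tuple and an outside user $j$, the two sums in (10) are independent $\mathrm{Gamma}(m,1)$ variables $\Gamma,\Gamma'$. They are independent of $d_j$ and of the gains inside the tuple. So (10) fails with probability
$$\mathbb Ee^{-\rho\kappa\Gamma\Gamma'}=\mathbb E(1+\rho\kappa\Gamma)^{-m}\le\mathbb E(\rho\kappa\Gamma)^{-(m-1)}=\frac{(\rho\kappa)^{-(m-1)}}{(m-1)!}\le e^{-\ell_+}.$$
The number of matching tuples for which some outside user violates (10) therefore has mean at most $e^{-\sqrt\ell}\,\mathbb EF$. W.h.p. this number is below $\mathbb EF/2$. ∎

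### B. The on-off local maximum of Claim 3

Let $m$ be the largest integer with $m\log(2m/\nu)+m/20\le\ell$. Then $m\asymp\ell/\log\ell$, and the two sides differ by $O(\log m)$. Take $q=m$, $B_{ij}=[0,\nu/(2m)]$, $W_i=[15\nu,16\nu]$ and $\kappa=0.6/\nu$. Let $\mathcal G$ be the whole box, and let $X=Y$ be all positions.

Condition (a) holds because $-\log\varphi(T)\le|T|(m\log(2m/\nu)+C)$. For $\rho\ge10$, the left side of (b) is at least
$$m\log(2m/\nu)+m\log(3/e)-O(\log m).$$
Since $\log(3/e)>1/20$, condition (b) holds too.

Switch on exactly the tuple given by Lemma 3. Its users have $I_i\le1.5\nu$, $\theta_i\ge0.9$, $\pi_i\ge\kappa$ and $b_i\le1/2$. By (1), their partial derivatives are positive. By (10), all other partial derivatives are negative. So this vertex is a local maximum, and $R\le m\log17$. ∎

### C. The local maximum of Claim 2

Let $m$ be the largest integer with
$$\tfrac m2\log(m/\nu)+5m\le\ell, \tag{11}$$
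so that $m\asymp\ell/\log\ell$. Put $k=\lceil\Lambda\sqrt m\,\rceil$ and $\vartheta=3k/(16m)$, where $\Lambda$ is a large constant. The constants in Steps 1–5 do not depend on $\Lambda$, provided $m$ is large in terms of $\Lambda$.

**Step 1: The cross gains.** The positions are $m$ low-power users $X$, $m$ jammers $Y$ and $k$ hubs $Z$. The intervals $B_{ij}$ are as follows.

| | $j\in X$ | $j\in Y$ | $j\in Z$ |
|---|---|---|---|
| $i\in X$ | $[0,\infty)$ | $[0,2\nu/m]$ | $[0,m^{-2}]$ |
| $i\in Y$ | $[0,\infty)$ | $[0,\infty)$ | $[2m/k,\ 2m/k+1]$ |
| $i\in Z$ | $[1/3,\ 1/3+1/m]$ | $[0,m^{-2}]$ | $[0,m^{-2}]$ |

Let $\mathcal G$ be the part of this box where:

1. all row and column sums of $G_{XX}$, $G_{YX}$ and $G_{YY}$ are within $m^{3/4}$ of $m$;
2. $\|G_{XX}-\mathbf 1\mathbf 1^T\|\le C\sqrt m$;
3. $\|G_{XY}\mathbf 1-\nu\mathbf 1\|_\infty\le m^{-1/4}$ and $\|G_{XY}\mathbf 1-\nu\mathbf 1\|\le C$.

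Given the box, the entries remain independent. Condition 1 has probability $1-o(1)$ by Chernoff's bound. For condition 2 we use Latała's theorem [12]: an $m\times m$ matrix with independent centered entries and uniformly bounded fourth moments has expected norm $O(\sqrt m)$. The entries of $G_{XY}$ have mean $\nu/m+O(m^{-2})$ and range $2\nu/m$. So the first bound in condition 3 has probability $1-o(1)$ by Hoeffding's inequality, and the squared norm in the second has mean $O(1)$. By Markov's inequality, $\mathcal G$ has conditional probability at least $1/2$ for large $C$.

Until Step 5 we consider this subnetwork alone. Let $p^0$ equal $\nu/m$ on $X$ and $1$ on $Y\cup Z$. At $p^0$,
$$\|I_X-3\nu\mathbf 1\|_\infty=o(1),\qquad\|I_X-3\nu\mathbf 1\|\le C,$$
$$I_i=(3+o(1))m\ \ (i\in Y),\qquad I_i=4\nu/3+O(1/m)\ \ (i\in Z).$$
Put $Q_{ij}:=g_{ij}p^0_j/I_i$ and $E:=\mathbf 1\mathbf 1^T/m$. Since $Q_{XX}=\operatorname{diag}(\nu/I_i)\,G_{XX}/m$, condition 2 and the bounds on $I_X$ give
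$$\|Q_{XX}-E/3\|\le C/\sqrt m. \tag{12}$$
The table and condition 1 also give the following.

- The column sums of $Q_{XX}$ and $Q_{YY}$ are $1/3+o(1)$.
- The column sums of $Q_{XY}$ are at most $2/3+o(1)$, and those of $Q_{YZ}$ are $(2/3+o(1))m/k$.
- The row and column sums of $Q_{YX}$ are $O(1/m)$, so $\|Q_{YX}\|=O(1/m)$.
- The entries of $Q_{ZX}$ are $1/(4m)+O(m^{-2})$. Those of $Q_{XZ}$, $Q_{ZY}$ and $Q_{ZZ}$ are $O(m^{-2})$.

**Step 2: The direct gains.** We prescribe $\theta$ and then set
$$d^0_i:=\frac{\theta_iI_i}{(1-\theta_i)p^0_i},$$
so that these direct gains produce the prescribed $\theta$ at $p^0$. Take $\theta_i=1/2$ on $Z$ and $\theta_i=4\vartheta/3$ on $Y$. Define $\theta_X$ by
$$\theta_X=Q_{XX}^T\theta_X+Q_{YX}^T\theta_Y+Q_{ZX}^T\theta_Z .$$
The last two terms sum to $2\vartheta/3+O(\vartheta/m)$ in every coordinate. Hence, with an entrywise error term,
$$(\mathrm{Id}-Q_{XX}^T)(\theta_X-\vartheta\mathbf 1)=\vartheta(Q_{XX}^T-E/3)\mathbf 1+O(\vartheta/m).$$
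The matrix $Q_{XX}^T$ has operator norm at most $1/2$ in both the Euclidean and the maximum norm. So $\theta_X$ is well defined, and
$$\|\theta_X-\vartheta\mathbf 1\|_\infty=o(\vartheta),\qquad\|\theta_X-\vartheta\mathbf 1\|\le C\vartheta. \tag{13}$$
In particular, $c\le d_i^0\le k$ for all $i$.

By (1), $p^0_j\partial_jR=\theta_j-(Q^T\theta)_j$. This vanishes on $X$. On $Y$ it is at least $(\frac43-\frac49-\frac23-o(1))\vartheta\ge\vartheta/5$. On $Z$ it is $\frac12-\frac16+o(1)$. Thus $p^0$ is stationary, with strictly positive derivatives on $Y\cup Z$.

**Step 3: The second-order condition.** Let $z$ be supported on $X$, let $\zeta$ be its mean over $X$, and put $y=Qz$. Consider the line $p_j(t)=p_j^0(1+tz_j)$. Along it, $I_i$ is multiplied by $1+ty_i$, and $I_i+d_i^0p_i$ is multiplied by $1+t(y_i+\theta_i(z_i-y_i))$. Therefore
$$-\frac{d^2R}{dt^2}\Big|_{t=0}=\sum_i2\theta_iy_i(z_i-y_i)+\sum_i\theta_i^2(z_i-y_i)^2. \tag{14}$$
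By (13) and $\|Q_{XX}\|\le1/2$, the second sum is at least $\vartheta^2\|z\|^2/16$.

We split the first sum by group. By (12) and (13), $\operatorname{diag}(\theta_X)Q_{XX}$ is within $C\vartheta/\sqrt m$ of $\vartheta E/3$ in norm. So $X$ contributes
$$2\vartheta\cdot\tfrac13\cdot\tfrac23\,m\zeta^2+O\Big(\frac{\vartheta\|z\|^2}{\sqrt m}\Big)=\frac{k\zeta^2}{12}+O\Big(\frac{\vartheta\|z\|^2}{\sqrt m}\Big).$$
The group $Y$ contributes $O(\vartheta\|z\|^2/m^2)$. On $Z$ we have $z_i=0$ and $y_i=\zeta/4+O(\|z\|m^{-3/2})$. Since $|\zeta|\le\|z\|/\sqrt m$, the hubs contribute $-k\zeta^2/16+O(\vartheta\|z\|^2/m)$.

As $1/12>1/16$ and $\vartheta\ge3\Lambda/(16\sqrt m)$, for large $\Lambda$ the quantity (14) is at least
$$\vartheta\Big(\frac\vartheta{16}-\frac C{\sqrt m}\Big)\|z\|^2\ge\frac{\|z\|^2}m .$$
So the Hessian of $R$ in the variables $p_X$ is at most $-(m/\nu^2)\,\mathrm{Id}$ at $p^0$.

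**Step 4: Stability.** All gains in the subnetwork are at most $2m$, and $I_i\ge\nu$. So the derivatives of $R$ of order at most three are bounded on the cube by a fixed power of $m$. Hence there is $\delta=m^{-C}\le m^{-4}$ with the following property. At feasible points within distance $\delta$ of $p^0$, we have $\partial_jR\ge1/m$ on $Y\cup Z$, and the Hessian in $p_X$ is at most $-2\,\mathrm{Id}$.

For such a point $p$, first raise the coordinates in $Y\cup Z$ to $1$, and then apply Taylor's theorem in $p_X$. This gives
$$R(p)\le R(p^0)-\|p-p^0\|^2. \tag{15}$$

Let $W_i$ be the interval with left endpoint $d_i^0$ and probability $\omega=e^{-m}$. Since $d_i^0\le k=o(m)$, its length is at most $e^{-m/2}$. Replacing $d^0$ by any $d\in\prod W_i$ changes $R$ uniformly by at most $3me^{-m/2}/\nu<\delta^2/2$.

Let $p^*$ maximize the new sum rate over the feasible part of the closed $\delta$-ball. By (15), $\|p^*-p^0\|<\delta$, so $p^*$ is a local maximum for the subnetwork. All $p_i$, $I_i$ and $\theta_i$ have changed by factors $1+o(1)$. Consequently,
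$$\pi_i\ge\frac\vartheta{4\nu}\ \ (i\in X),\qquad p_i^*\ge\frac12\ \ (i\in Y), \tag{16}$$
and
$$R(p^*)=-\sum_i\log(1-\theta_i)=\Big(\tfrac3{16}+\tfrac14+\log2+o(1)\Big)k\le2k .$$

**Step 5: Embedding in the full network.** We check the conditions of Lemma 3 with $q=2m+k$ and $\kappa=\vartheta/(8\nu)$.

For (a), a set $T$ contains at most $m|T|/2$ pairs from $X\times Y$, and each of their intervals has probability at least $\nu/m$. For any one position, the intervals joining it to the hubs have total negative log-probability at most $2m+Ck\log m\le3m$. Each direct gain contributes $m$. By (11),
$$-\log\varphi(T)\le|T|\big(\tfrac m2\log(m/\nu)+4m\big)\le|T|(\ell-m)\le|T|\ell_- .$$

For (b), we have $\rho\kappa(m-1)/e\ge c\Lambda\sqrt m$. So its left side is at least $\frac m2\log m+m\log(c\Lambda)-O(\log m)$. The maximality of $m$ in (11) gives $\ell_+\le\frac m2\log m+Cm$. Thus (b) holds for large $\Lambda$.

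Fix $\Lambda$ large enough for this step and Step 3. Take the tuple given by Lemma 3, and extend its $p^*$ by zero. By (1), (10) and (16), every outside user has $\partial_jR=d_j/I_j-b_j<0$ at $p^*$, and hence in a neighborhood of $p^*$. In a small neighborhood, switching off the outside users cannot decrease $R$, and the resulting point has sum rate at most $R(p^*)$ by Step 4.

Therefore $p^*$ is a local maximum on $[0,1]^K$, with
$$R(p^*)\le2k\le C\sqrt{\log K/\log\log K}.\qquad∎$$
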